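\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\reg}{\mathrm{Regret}}

\begin{document}

\title{\bf A Short Proof of the Regret Bound for\\
Distributed Online Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online least squares over a network, where every node sees only
its own samples but is evaluated on the samples of all nodes. Yuan,
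Proutiere and Shi proved that alternating a local gradient step with an
averaging step gives regret $\mathcal{O}(T^{3/4})$, with no restriction on
the size of the predictors. We prove their theorem in about a page by summing
a single one-round inequality. The proof needs no bound on the accumulated
gradients, no bound on the accumulated disagreement, and no powers of the
weight matrix. Its constant is never larger than the original one. It also
shows that the same algorithm with a larger step size has regret
$\mathcal{O}(\sqrt{T})$, under both full information and two-point bandit
feedback.
\end{abstract}

\section{Introduction}

Distributed online linear regression asks $n$ nodes, connected by a directed
graph $\mathrm{G}$, to learn one linear predictor from $n$ streams of data.
In round $t=1,\ldots,T$, node $i$ commits to a vector $\bx_i(t)\in\R^m$. It
then obtains feedback on its own sample $(\bh_i(t),z_i(t))\in\R^m\times\R$,
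whose loss function is
\[
\theta_{i,t}(\by)\triangleq\tfrac12\big(\bh_i(t)^\tp\by-z_i(t)\big)^2,
\]
and sends one vector of $\R^m$ to its neighbors. The feedback takes one of
two forms:
\begin{itemize}
\item[(i)] full information, meaning the sample itself;
\item[(ii)] bandit feedback, meaning the values of $\theta_{i,t}$ at two
points chosen by the node.
\end{itemize}
The samples are fixed in advance and follow no statistical model. Each node
is charged for the samples of the whole network, so the regret of node $i$ is
\begin{equation}\label{eq:regret}
\reg(i,T)\triangleq\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(\bx_i(t))
-\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(\by^\star),
\end{equation}
where $\by^\star$ minimizes $\sum_t\sum_j\theta_{j,t}$ over $\R^m$.

This problem was posed by Yuan, Proutiere and Shi \cite{yps}. Their main
result \cite[Theorem~1]{yps} is that distributed gradient descent has regret
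$\mathcal{O}(T^{3/4})$ at every node. The difficulty is that the predictors
range over all of $\R^m$, so no bound on the gradients is available in
advance. Their proof first bounds the accumulated gradients. It then expands
the iterates in powers of the weight matrix to bound the accumulated
disagreement between nodes. Finally, it transfers a bound on the local losses
to the loss of a fixed node, and balances several powers of $T$.

\subsection{Contributions}

Our starting point is that averaging decreases the total squared distance
from the predictors to $\by^\star$, by at least a fixed multiple of the
disagreement that remains afterwards. The proof in \cite{yps} discards this
decrease in its first step, an application of Jensen's inequality. We keep
it, and it pays for the error of evaluating one node's predictor on another
node's sample. This has the following consequences.
\begin{itemize}
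\item We obtain a short, self-contained proof of \cite[Theorem~1]{yps}, for
the same algorithm, the same step size, all initial points and all $T\ge2$
(Theorem~\ref{thm:full}, proved in Appendix~\ref{app:full}). The rank
assumption of \cite{yps} is not needed, and the leading factor $n^4$ in the
constant becomes $n^2$.
\item The same proof gives regret $\mathcal{O}(\sqrt T)$ when the step size
is of order $T^{-1/2}$ instead of $T^{-3/4}$.
\item One change in the proof covers bandit feedback
(Theorem~\ref{thm:bandit}). When the data admit an exact fit, a constant step
size gives regret bounded uniformly in $T$ (Theorem~\ref{thm:exact}).
\end{itemize}
We do not treat the results of \cite{yps} on constrained decision sets or on
$\ell_1$-regret.

\subsection{Related Work}

For a single learner, the algorithm is the Widrow--Hoff rule. Cesa-Bianchi,
Long and Warmuth \cite{clw} analyzed it on arbitrary data, using the squared
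distance to a comparator as a potential. They bounded the learner's loss by a
multiple of the comparator's loss plus a multiple of the initial potential.
Our inequality \eqref{eq:grad} is the basic step of that analysis, and our
key lemma is a network version of their bound. Over a network, the algorithm
is known in signal processing as adapt-then-combine diffusion LMS, and is
mostly studied there under stochastic assumptions \cite{sayed}.

The closest work is \cite{yps}. Its authors return to the algorithm in their
monograph \cite[Section~6.1]{mono}, where the accumulated gradients are again
singled out as the main obstacle. Besides the gradient step, we share with
\cite{yps} the use of a weighted Cauchy--Schwarz inequality to pass from one
node's residual to another's. In our proof the weights are supplied by the
potential and require no tuning.

The contraction of disagreement under averaging is classical \cite{xb}.
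Adding a disagreement penalty to a Lyapunov function is also a familiar
device in offline decentralized optimization; see, e.g., \cite{yly,sspy}. We
claim no novelty for either. Our contribution is to combine them with the
argument of \cite{clw} so that the network-wide loss of each node telescopes
directly.

Faster rates are known for other algorithms and models. Qiu, Zhang and Wan
\cite{qzw} recently obtained regret $\mathcal{O}(\log^2T)$ with a
decentralized ridge regression method. It exchanges covariance statistics by
accelerated gossip, assumes bounded outcomes and symmetric weights, and is
evaluated on clipped predictions. Zhang, Li and Fu \cite{zlf} bound the
regret of a regularized algorithm over random graphs in a stochastic setting.
Neither result contains the theorem considered here.

\subsection{Notation and Terminology}

All vector norms are Euclidean. The nodes average with a nonnegative, doubly
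stochastic matrix $W\in\R^{n\times n}$, not necessarily symmetric, in which
$W_{ij}=0$ unless $j=i$ or $(j,i)$ is an edge of $\mathrm{G}$. As in
\cite{yps}, its second largest singular value $\sigma$ satisfies $\sigma<1$.
The weights enter our bounds only through
\begin{equation}\label{eq:K}
K\triangleq1+\frac{n\sigma^2}{1-\sigma^2}.
\end{equation}

A tuple $\bx=(\bx_1,\ldots,\bx_n)$ of vectors in $\R^m$ has mean
$\bx_\avg=\frac1n\sum_j\bx_j$ and \emph{disagreement}
\[
\Delta(\bx)\triangleq\sum_{j<k}\|\bx_j-\bx_k\|^2
=n\sum_{j=1}^n\|\bx_j-\bx_\avg\|^2 .
\]
We use two elementary facts. First, for every $\by\in\R^m$,
\begin{equation}\label{eq:pyth}
\sum_{j=1}^n\|\bx_j-\by\|^2=n\|\bx_\avg-\by\|^2+\frac{\Delta(\bx)}{n}.
\end{equation}
Second, the tuple $W\bx$ with entries $\sum_jW_{ij}\bx_j$ satisfies
\begin{equation}\label{eq:mix}
(W\bx)_\avg=\bx_\avg,\qquad \Delta(W\bx)\le\sigma^2\Delta(\bx).
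\end{equation}
Indeed, $W$ has operator norm one and both $W$ and $W^\tp$ fix the all-ones
vector $\ones$. Hence $W$ preserves means and has norm $\sigma$ on
$\ones^\perp$, and we apply this to each of the $m$ coordinates of
$(\bx_j-\bx_\avg)_j$.

Finally, we write $D^2\triangleq\sum_j\|\bx_j(1)-\by^\star\|^2$ and
$\Delta_1\triangleq\Delta(\bx(1))$. By \eqref{eq:pyth}, $\Delta_1\le nD^2$.

\section{Full Information Feedback}

We begin with the setting in which each node observes its own sample.

\begin{assumption}\label{ass}
There are $\alpha>0$ and $\theta^\star\ge0$ such that, for all $i$ and $t$,
(i) $\|\bh_i(t)\|^2\le\alpha$, and
(ii) $|\bh_i(t)^\tp\by^\star-z_i(t)|\le\theta^\star$.
\end{assumption}
This is \cite[Assumption~1]{yps} without its rank condition. If the minimizer
$\by^\star$ is not unique, any choice is allowed.

\subsection{Algorithm and Regret Guarantees}

Algorithm~\ref{alg} with $\eta=1/(\alpha T^\beta)$ is the algorithm called
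DOLR-FIF in \cite{yps}.

\begin{algorithm}[ht]
\caption{Distributed regression with full information \cite{yps}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE step size $\eta>0$ and arbitrary $\bx_1(1),\ldots,\bx_n(1)\in\R^m$
\FOR{$t=1$ to $T$, at every node $i$}
\STATE Gradient step:
$\bl_i(t)=\bx_i(t)-\eta\,\big(\bh_i(t)^\tp\bx_i(t)-z_i(t)\big)\bh_i(t)$
\STATE Averaging step: $\bx_i(t+1)=\sum_{j=1}^nW_{ij}\,\bl_j(t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:full}
Let Assumption~\ref{ass} hold, let $T\ge2$ and $\frac12\le\beta<1$, and run
Algorithm~\ref{alg} with $\eta=1/(\alpha T^\beta)$. Then every node $i$ has
\[
\reg(i,T)\le C\,T^\beta,\qquad
C=K\Big(\tfrac52\,n(\theta^\star)^2+3\alpha D^2\Big)+3\alpha\Delta_1 .
\]
\end{theorem}

The case $\beta=3/4$ gives \cite[Theorem~1]{yps}, including its constant. To
see this, put $s=\sigma/(1-\sigma)$, so that $K\le1+ns^2$. The constant is
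stated in \cite{yps} through its leading term,
$\mathcal{O}(s^2(n^4+n^3D^2))$, and the corresponding term of $C$ is
$\mathcal{O}(s^2(n^2+nD^2))$. The comparison also holds for the full
constants, which matters when $\sigma$ is close to zero. The full constant in
\cite[Appendix~A]{yps} is $\frac12n(\theta^\star)^2+2C_6$, in the notation
used there. Substituting the definitions of $C_1,\ldots,C_6$, and using
$2^{3/4}/(2^{3/4}-1)>2$ and $nC_3^2\ge\Delta_1$, shows that it is at least
\[
\tfrac52\,n(\theta^\star)^2+3\alpha D^2+12\alpha\Delta_1
+24\,n^3s^2\big(n(\theta^\star)^2+\alpha D^2\big)\;\ge\;C .
\]

The exponent in Theorem~\ref{thm:full} is sharp for each $\beta$. Take
$m=\alpha=1$, with $\bh_i(t)=1$, $z_i(t)=0$ and $\bx_i(1)=1$ throughout. Then
$\bx_i(t)=(1-\eta)^{t-1}$, and since $\eta T\ge1$,
\[
\reg(i,T)=\frac n2\cdot\frac{1-(1-\eta)^{2T}}{\eta(2-\eta)}
\ge\frac{n(1-e^{-2})}{4}\,T^\beta .
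\]
The rate $T^{3/4}$ is therefore due to the step size, and $\beta=1/2$
improves it to $\sqrt T$.

\subsection{Communication Complexity vs.\ Regret Trade-off}

One vector crosses each edge in each round, so sparse graphs save
communication, usually at the price of a larger $K$. Suppose that all nodes
start from the same point, and regard $\alpha$, $\theta^\star$ and the
distance from that point to $\by^\star$ as constants. With $\beta=1/2$,
Theorem~\ref{thm:full} gives regret $\mathcal{O}(nK\sqrt T)$. The estimates
of $\sigma$ for maximum-degree weights collected in
\cite[Section~2.2]{yps} then yield the following orders.
\begin{itemize}
\item \emph{Complete graphs} ($\sigma=0$): $n\sqrt T$, compared with
$nT^{3/4}$ in \cite{yps}.
\item \emph{Random geometric graphs} ($1-\sigma=\Omega(n^{-1}\log n)$ with
high probability): $n^3\sqrt T/\log n$, compared with $n^6T^{3/4}/\log^2n$.
\item \emph{Regular expanders} ($1-\sigma=\Omega(1)$): $n^2\sqrt T$, compared
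with $n^4T^{3/4}$.
\item \emph{Paths} ($1-\sigma=\Theta(n^{-2})$): $n^4\sqrt T$, compared with
$n^8T^{3/4}$.
\end{itemize}

\section{Bandit Feedback}

In the algorithm DOLR-BF of \cite{yps}, node $i$ draws an independent,
uniformly distributed unit vector $\bu_i(t)\in\R^m$ in each round. For a query
radius $\epsilon>0$, it forms the two-point gradient estimate of \cite{adx},
\[
\bg_i(t)=\frac{m}{2\epsilon}
\Big(\theta_{i,t}\big(\bx_i(t)+\epsilon\bu_i(t)\big)
-\theta_{i,t}\big(\bx_i(t)-\epsilon\bu_i(t)\big)\Big)\bu_i(t).
\]
The gradient step of Algorithm~\ref{alg} becomes
$\bl_i(t)=\bx_i(t)-\eta\,\bg_i(t)$, and the averaging step is unchanged.

\begin{theorem}\label{thm:bandit}
Let Assumption~\ref{ass} hold, and let $T\ge2$, $\frac12\le\beta<1$,
$\epsilon>0$ and $\kappa\ge m\alpha$. Run DOLR-BF with
$\eta=1/(\kappa T^\beta)$. Then every node $i$ has
\[
\E[\reg(i,T)]\le B\,T^\beta,\qquad
B=K\Big(\tfrac52\,n(\theta^\star)^2+3\kappa D^2\Big)+3\kappa\Delta_1 .
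\]
\end{theorem}

The $\mathcal{O}(T^{3/4})$ bound of \cite[Theorem~2]{yps} assumes $\alpha<n$
and $\kappa>2nm^2\alpha/(n-\alpha)$. These conditions imply
$\kappa\ge m\alpha$, so the choice $\beta=3/4$ recovers that rate. The choice
$\beta=1/2$ again gives $\mathcal{O}(\sqrt T)$.

\section{Distributed Online Exact Linear Regression}

Suppose finally that $\by^\star$ fits every sample, so that we may take
$\theta^\star=0$. Theorem~\ref{thm:full} with $\beta=1/2$ recovers the
$\mathcal{O}(\sqrt T)$ rate of \cite[Theorem~6]{yps}. In this case, however,
the step size need not shrink with $T$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold with $\theta^\star=0$, and run
Algorithm~\ref{alg} with $\eta=1/(2\alpha)$. Then, for every node $i$ and
every $T\ge1$,
\[
\reg(i,T)\le\tfrac52\,\alpha\,(KD^2+\Delta_1).
\]
\end{theorem}

\section{Conclusions}

The classical potential argument for the Widrow--Hoff rule extends to a
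network once the progress made by averaging is counted. The network then
costs one extra term in the factor that multiplies the comparator's loss, and
unbounded gradients need no separate treatment. We have not determined the
best dependence on $n$ and $\sigma$. It would also be interesting to know
whether polylogarithmic regret, as in \cite{qzw}, is possible with unclipped
predictions and one vector per message.

\appendix

\section{Proof of Theorem \ref{thm:full}}\label{app:full}

\subsection{Key Lemma}

Fix any $\by\in\R^m$ and define the potential
\[
\Phi(\bx)\triangleq\sum_{j=1}^n\|\bx_j-\by\|^2+\frac{\Delta(\bx)}{K}.
\]

\begin{lemma}\label{lem}
Let Assumption~\ref{ass}(i) hold, suppose that
$\lambda\triangleq\eta\alpha<1$, and put $c=\frac1{1-\lambda}+K\lambda$. Then
the iterates of Algorithm~\ref{alg} satisfy, for every node $i$,
\[
\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(\bx_i(t))
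\le c\,\bigg(\sum_{t=1}^T\sum_{j=1}^n\theta_{j,t}(\by)
+\frac{\Phi(\bx(1))}{2\eta}\bigg).
\]
\end{lemma}

\noindent{\em Proof.}
Fix a round $t$ and drop it from the notation, writing $\bx^+=W\bl$ for
$\bx(t+1)$. Put
\[
r_j=\bh_j^\tp\bx_j-z_j,\qquad
\rho_j=\bh_j^\tp\by-z_j,\qquad
d_j=\bh_j^\tp(\bx_i-\bx_j),
\]
so that $\theta_j(\bx_i)=\frac12(r_j+d_j)^2$ and
$\theta_j(\by)=\frac12\rho_j^2$.

For the gradient step, $2r_j\rho_j\le r_j^2+\rho_j^2$ and
$\eta\|\bh_j\|^2\le\lambda$ give
\begin{equation}\label{eq:grad}
\begin{aligned}
\|\bl_j-\by\|^2
&=\|\bx_j-\by\|^2-2\eta\,r_j(r_j-\rho_j)+\eta^2\|\bh_j\|^2r_j^2\\
&\le\|\bx_j-\by\|^2-\eta\big((1-\lambda)r_j^2-\rho_j^2\big).
\end{aligned}
\end{equation}
For the averaging step, the definition \eqref{eq:K} of $K$ ensures that
$(\frac1n+\frac1K)\sigma^2\le\frac1n$. Hence, by \eqref{eq:pyth} and
\eqref{eq:mix},
\begin{equation}\label{eq:avg}
\Phi(\bx^+)\le n\|\bl_\avg-\by\|^2
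+\Big(\frac1n+\frac1K\Big)\sigma^2\Delta(\bl)
\le\sum_{j=1}^n\|\bl_j-\by\|^2 .
\end{equation}
The disagreement includes every pair that contains node $i$, so
\begin{equation}\label{eq:dis}
\Delta(\bx)\ge\sum_{j=1}^n\|\bx_i-\bx_j\|^2
\ge\frac{\eta}{\lambda}\sum_{j=1}^nd_j^2 .
\end{equation}
Combining \eqref{eq:grad}, \eqref{eq:avg} and \eqref{eq:dis}, we obtain
\begin{equation}\label{eq:round}
\begin{aligned}
\Phi(\bx)-\Phi(\bx^+)
&\ge\eta\sum_{j=1}^n\Big((1-\lambda)r_j^2+\frac{d_j^2}{K\lambda}-\rho_j^2\Big)\\
&\ge\eta\sum_{j=1}^n\Big(\frac{(r_j+d_j)^2}{c}-\rho_j^2\Big)
=2\eta\sum_{j=1}^n\Big(\frac{\theta_j(\bx_i)}{c}-\theta_j(\by)\Big).
\end{aligned}
\end{equation}
The second line is the Cauchy--Schwarz inequality
$\frac{r^2}{a}+\frac{d^2}{b}\ge\frac{(r+d)^2}{a+b}$, with
$a=\frac1{1-\lambda}$ and $b=K\lambda$. Summing \eqref{eq:round} over $t$ and
using $\Phi\ge0$ proves the lemma.
\hfill$\square$

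\subsection{Proof of the theorem}\label{app:thm}

Apply Lemma~\ref{lem} with $\by=\by^\star$. Here
$\lambda=T^{-\beta}\le1/\sqrt2$, so $\frac1{1-\lambda}\le4\le4K$. Thus
$c-1=\frac{\lambda}{1-\lambda}+K\lambda\le5K\lambda$, and $c\le6K$. By
Assumption~\ref{ass}(ii), the total loss of $\by^\star$ is at most
$\frac12n(\theta^\star)^2T$. Therefore
\[
\begin{aligned}
\reg(i,T)
&\le(c-1)\,\tfrac12n(\theta^\star)^2T+\frac{c\,\Phi(\bx(1))}{2\eta}\\
&\le\tfrac52Kn(\theta^\star)^2\,T^{1-\beta}+3\alpha K\Phi(\bx(1))\,T^\beta .
\end{aligned}
\]
Since $T^{1-\beta}\le T^\beta$ and $K\Phi(\bx(1))=KD^2+\Delta_1$, this is at
most $CT^\beta$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:bandit}}

Use the notation of the proof of Lemma~\ref{lem}, with $\by=\by^\star$ and
now $\lambda=\eta\kappa=T^{-\beta}$. Since
$\theta_j(\bx_j\pm\epsilon\bu_j)=\frac12(r_j\pm\epsilon\,\bh_j^\tp\bu_j)^2$,
the estimate equals $\bg_j=m\,r_j(\bh_j^\tp\bu_j)\bu_j$ for every $\epsilon$.
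Let $\E_t$ denote expectation given all earlier rounds. From
$\E_t[\bu_j\bu_j^\tp]=I/m$ we get
\[
\E_t[\bg_j]=r_j\bh_j,\qquad
\E_t\|\bg_j\|^2=m\|\bh_j\|^2r_j^2\le\kappa\,r_j^2 .
\]
Hence the upper bound in \eqref{eq:grad} holds for $\E_t\|\bl_j-\by\|^2$.
Inequalities \eqref{eq:avg} and \eqref{eq:dis} hold for every realization,
the latter because $\|\bh_j\|^2\le\kappa=\lambda/\eta$. So \eqref{eq:round}
holds with $\E_t[\Phi(\bx^+)]$ in place of $\Phi(\bx^+)$. All expectations are
finite, because the iterates are continuous functions of finitely many unit
vectors. Taking expectations and summing over $t$ gives the bound of
Lemma~\ref{lem} for the expected loss. The computation in
Appendix~\ref{app:thm}, with $\kappa$ in place of $\alpha$, finishes the
proof.
\hfill$\square$

\section{Proof of Theorem \ref{thm:exact}}

Apply Lemma~\ref{lem} with $\by=\by^\star$, whose loss is zero. Here
$\lambda=\frac12$, so $c=2+\frac K2\le\frac52K$ and
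\[
\reg(i,T)\le c\,\alpha\,\Phi(\bx(1))\le\tfrac52\,\alpha\,(KD^2+\Delta_1).
\]
\hfill$\square$

\begin{thebibliography}{10}

\bibitem{adx}
Alekh Agarwal, Ofer Dekel, and Lin Xiao.
\newblock Optimal algorithms for online convex optimization with multi-point
bandit feedback.
\newblock In {\em COLT}, pages 28--40, 2010.

\bibitem{clw}
Nicol\`o Cesa-Bianchi, Philip~M. Long, and Manfred~K. Warmuth.
\newblock Worst-case quadratic loss bounds for prediction using linear
functions and gradient descent.
\newblock {\em IEEE Transactions on Neural Networks}, 7(3):604--619, 1996.

\bibitem{qzw}
Hao Qiu, Mengxiao Zhang, and Yuanyu Wan.
\newblock Decentralized online exp-concave optimization.
\newblock arXiv:2610.25017, 2026.

\bibitem{sayed}
Ali~H. Sayed.
\newblock Diffusion adaptation over networks.
\newblock arXiv:1205.4220, 2012.

\bibitem{sspy}
Zhuoqing Song, Lei Shi, Shi Pu, and Ming Yan.
\newblock Optimal gradient tracking for decentralized optimization.
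\newblock arXiv:2110.05282, 2021.

\bibitem{xb}
Lin Xiao and Stephen Boyd.
\newblock Fast linear iterations for distributed averaging.
\newblock {\em Systems \& Control Letters}, 53(1):65--78, 2004.

\bibitem{yps}
Deming Yuan, Alexandre Proutiere, and Guodong Shi.
\newblock Distributed online linear regression.
\newblock arXiv:1902.04774, 2019. Journal version in {\em IEEE Transactions on
Information Theory}, 67(1), 2021. Statements and numbering cited here refer to
the 2019 preprint.

\bibitem{mono}
Deming Yuan, Alexandre Proutiere, and Guodong Shi.
\newblock Multi-agent online optimization.
\newblock {\em Foundations and Trends in Optimization}, 2024.
arXiv:2612.43892.

\bibitem{yly}
Kun Yuan, Qing Ling, and Wotao Yin.
\newblock On the convergence of decentralized gradient descent.
\newblock {\em SIAM Journal on Optimization}, 26(3):1835--1854, 2016.

\bibitem{zlf}
Xiwei Zhang, Tao Li, and Xiaozheng Fu.
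\newblock Decentralized online regularized learning over random time-varying
graphs.
\newblock arXiv:2206.03861, 2022.

\end{thebibliography}

\end{document}
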